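\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R})}
\newcommand{\Hy}[1]{$\mathbf{(H_{#1})}$}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Pathwise uniqueness for scalar McKean--Vlasov equations\\ with rank dependent coefficients\\ under Osgood and Yamada--Watanabe type conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional McKean--Vlasov equations in which both coefficients may depend on the rank $F_t(X_t)$, where $F_t$ is the distribution function of $X_t$. Such a dependence on the law is in general discontinuous for every Wasserstein metric. The coefficients have linear growth and are averaged over tied ranks. The drift satisfies a one-sided Osgood condition in the state and the law. The diffusion coefficient depends on the law only through the rank, and satisfies a Yamada--Watanabe condition in the state. In the rank variable, we impose a Yamada--Watanabe condition on the relative increments of the diffusion coefficient, and we ask the drift to be nonincreasing up to a square integrable multiple of the diffusion coefficient. We then prove pathwise uniqueness for every square integrable initial condition, without ellipticity. This contains the theorem of Bahlali, Mezerdi and Mezerdi, where the drift is Lipschitz in the law and the diffusion coefficient does not depend on it. A strong solution exists if the drift is also continuous in the state and the law at each fixed rank. Three counterexamples show the role of the conditions in the rank. In one of them the coefficients are smooth functions of the rank alone, the solution is unique in law, and there is no strong solution.
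\end{abstract}

\section{Introduction}

This paper is about one-dimensional McKean--Vlasov stochastic differential equations (MVSDEs) of the form
\[
dX_t=b\big(t,X_t,F_t(X_t),\mathbb{P}_{X_t}\big)\,dt+\sigma\big(t,X_t,F_t(X_t)\big)\,dB_t,
\qquad F_t(x)=P(X_t\le x).
\]
Here $B$ is a Brownian motion and $\mathbb{P}_{X_t}$ is the law of $X_t$. The number $F_t(X_t)$ is the rank of a particle in the population. The coefficient $\sigma$ may vanish, so the law may have atoms. At an atom, the coefficients are averaged over the ranks that are tied there.

For coefficients that do not depend on the rank, Bahlali, Mezerdi and Mezerdi \cite[Theorem 3.3]{BMM} extended the theorem of Yamada and Watanabe \cite{YW} to MVSDEs. They proved pathwise uniqueness for bounded coefficients when $b$ is Osgood in the state and Lipschitz for the Wasserstein metric $W_1$, and $\sigma=\sigma(t,x)$ satisfies a Yamada--Watanabe condition. Kalinin, Meyer-Brandis and Proske \cite{KMP} extended this to systems, random coefficients and one-sided or local conditions, still with a diffusion coefficient independent of the law; see also \cite{BH}. There is a real obstruction to removing this restriction. Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} showed that, for each $\alpha\in(1/2,1)$, uniqueness can fail when $\sigma$ is $\alpha$-H\"older in the state and Lipschitz for $W_1$. More is possible under uniform ellipticity. For example, Deng and Zhang \cite{DZ} treat H\"older coefficients depending on one fixed quantile, for a positive H\"older initial density.

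Coefficients depending on the rank alone arise from rank-based particle systems, viscous conservation laws and the porous medium equation \cite{Jo}. The closest work is that of Jourdain and Reygner \cite{JR}. For continuous $b(u)$ and $\sigma(u)$, they prove that the time marginals are unique if $\sigma$ vanishes on no interval. They also prove Wasserstein contraction and study the nonlinear martingale problem. Strong solutions of degenerate equations depending on the density, rather than on the rank, are obtained by Grube \cite{Gr}.

Our aim is to show that the theorem of \cite{BMM} survives when both coefficients depend on the rank, although $\mu\mapsto F_\mu(x)$ is not continuous for any Wasserstein metric. The main result is Theorem \ref{main}. It needs no ellipticity and no initial density. Besides linear growth and the Osgood and Yamada--Watanabe conditions at each fixed rank, it has two hypotheses. The first bounds the relative increments of $\sigma$ in the rank. The second says that the drift is nonincreasing in the rank up to a square integrable multiple of $\sigma$. Both hold trivially in the setting of \cite{BMM}, and neither can be omitted (Theorem \ref{sharp}). The result covers, for instance, $\sigma=\sqrt{|X_t|}\,F_t(X_t)^p$ and $\sigma=F_t(X_t)^p$ for every $p>0$. It does not cover a coefficient that, at a given time and position, vanishes at some ranks in $(0,1)$ but not at all of them. Our first counterexample is of that kind.

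The proof has two parts. We first compare two solutions at equal ranks, and find that they have the same marginals. We then freeze these marginals. The frozen diffusion coefficient has no given modulus of continuity, but a weighted $L^2$ estimate shows that it satisfies the Yamada--Watanabe inequality with a factor that is integrable along solutions.

Several tools are borrowed. Computations with quantile functions as in Lemma \ref{quant} appear, for regular solutions or formally, in \cite{JR,ACJ}. Without its weight, Lemma \ref{energy} is a form of Krylov's estimate \cite{Kr}, and such an estimate is used to exclude atoms in \cite{JR}. Maximal functions were combined with bounds on the law by Champagnat and Jabin \cite{CJ}, following Crippa and De Lellis \cite{CDL}. The use of local times to pass from weak to pathwise uniqueness follows Le Gall \cite{LG}.

\section{Formulation of the problem and preliminary results}

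\subsection{Assumptions}

Fix $T>0$ and let $\PP$ be the set of probability measures on $\R$ with a finite second moment. For $\mu\in\PP$ put
\[
F_\mu(x)=\mu((-\infty,x]),\qquad I_\mu(x)=[F_\mu(x-),F_\mu(x)].
\]
Let $b:[0,T]\times\R\times[0,1]\times\PP\to\R$ and $\sigma:[0,T]\times\R\times[0,1]\to\R$ be Borel functions. A bar denotes the average over the ranks in $I_\mu(x)$:
\[
\bar b(t,x,\mu)=\int_0^1 b\big(t,x,F_\mu(x-)+z\mu(\{x\}),\mu\big)\,dz,
\]
and likewise for $\bar\sigma(t,x,\mu)$. If $x$ is not an atom, this is evaluation at the rank $F_\mu(x)$. Our equation is
\begin{equation}\label{MV}
dX_t=\bar b(t,X_t,\mathbb{P}_{X_t})\,dt+\bar\sigma(t,X_t,\mathbb{P}_{X_t})\,dB_t,\qquad t\le T.
\end{equation}
A solution is a continuous adapted process with $\sup_{t\le T}EX_t^2<\infty$ that satisfies (\ref{MV}). The filtration satisfies the usual conditions and $B$ is a Brownian motion for it.

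An \emph{Osgood function} is a continuous, concave, nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\int_{0^+}dr/h(r)=\infty$. We fix nonnegative functions $\kappa$ and $\rho$ such that $\kappa$ and $\rho^2$ are Osgood functions. For $0<u<1$ put
\[
\ell(u)=\log\frac{u}{1-u},\qquad w(u)=\ell'(u)=\frac1{u(1-u)}=2+2\cosh\ell(u).
\]
We set $w(0)=w(1)=0$ and $\sgn 0=0$. The conditions below are required for all values of the variables, with ranks in $(0,1)$ from \Hy2 onwards.

\medskip
\noindent\Hy1 $|b(t,x,u,\mu)|\le C(1+|x|+W_1(\mu,\delta_0))$ and $|\sigma(t,x,u)|\le C(1+|x|)$.

\medskip
\noindent\Hy2 $\sgn(x-y)\,\big(b(t,x,u,\mu)-b(t,y,u,\nu)\big)\le\kappa(|x-y|)+\kappa(W_1(\mu,\nu))$.

\medskip
\noindent\Hy3 $|\sigma(t,x,u)-\sigma(t,y,u)|\le\rho(|x-y|)$.

\medskip
\noindent\Hy4 $|\sigma(t,x,u)-\sigma(t,x,v)|\le\rho(|\ell(u)-\ell(v)|)\,\max\{|\sigma(t,x,u)|,|\sigma(t,x,v)|\}$.

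\medskip
\noindent\Hy5 $b=b_0+\sigma c$, where $b_0$ and $c$ are Borel, $|c(t,x,u,\mu)|\le\lambda(t,u)$ for some $\lambda\in L^2([0,T]\times(0,1))$, and
\[
b_0(t,y,v,\mu)-b_0(t,x,u,\mu)\le\kappa(y-x)\qquad\text{whenever }x\le y\text{ and }u\le v.
\]

For the marginals, \Hy4 and \Hy5 can be replaced by a weaker condition.

\medskip
\noindent\Hy6 For each $(t,x,\mu)$, the function $\sigma(t,x,\cdot)$ is nonnegative or nonpositive. On every interval where it vanishes a.e., $b(t,x,\cdot,\mu)$ is a.e.\ equal to a nonincreasing function.

\begin{lemma}\label{elem}
Assume \Hy4 and fix $\delta\in(0,1]$ with $\rho(\delta)\le1/2$. Write $\sigma(u)$ for $\sigma(t,x,u)$. On $(0,1)$ this function is identically zero, positive, or negative. Moreover $|\sigma(v)|\ge|\sigma(u)|/2$ if $|\ell(u)-\ell(v)|\le\delta$, and for all $u,v\in(0,1)$
\[
|\sigma(u)-\sigma(v)|\le\frac{\rho(\delta\wedge|\ell(u)-\ell(v)|)}{\rho(\delta)}\max\{|\sigma(u)|,|\sigma(v)|\}.
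\]
In particular, \Hy4 and \Hy5 imply \Hy6.
\end{lemma}

\begin{proof}
If $|\ell(u)-\ell(v)|\le\delta$, then $|\sigma(u)-\sigma(v)|$ is at most half the maximum. So the two values are both zero, or their ratio lies in $[1/2,2]$. Chaining gives the first assertion. Hence $|\sigma(u)-\sigma(v)|$ never exceeds the maximum, and the inequality follows from \Hy4. Finally, $b=b_0$ where $\sigma=0$, and $b_0$ is nonincreasing in the rank.
\end{proof}

\subsection{Wasserstein metric and quantiles}

For $0<u<1$ let $Q_\mu(u)=\inf\{x:F_\mu(x)\ge u\}$. The function $Q_\mu$ has law $\mu$ under Lebesgue measure, and
\[
W_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^p(0,1)},\qquad p=1,2.
\]
We always have $u\in I_\mu(Q_\mu(u))$. Thus $F_\mu(Q_\mu(u))=u$ unless $Q_\mu(u)$ is an atom. If $x$ is an atom, the set $\{Q_\mu=x\}$ is $I_\mu(x)$ up to its endpoints.

We say that $\xi$ is a \emph{diffusion with coefficients $(\beta,s)$} if $\beta$ and $s$ are Borel functions and
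\[
d\xi_t=\beta_t(\xi_t)\,dt+s_t(\xi_t)\,dB_t,\qquad E\Big[\xi_0^2+\int_0^T(\beta_t^2+s_t^2)(\xi_t)\,dt\Big]<\infty .
\]
No regularity or ellipticity is assumed in the next two lemmas.

\begin{lemma}\label{quant}
For $i=1,2$, let $\xi^i$ be a diffusion with coefficients $(\beta^i,s^i)$, and let $Q^i_t$ be the quantile function of $\xi^i_t$. Put $\Delta_t=Q^1_t-Q^2_t$. If $\varphi\in C^2(\R)$ is convex and $\varphi',\varphi''$ are bounded, then
\begin{align*}
\int_0^1\varphi(\Delta_t)\,du\le\int_0^1\varphi(\Delta_0)\,du
&+\int_0^t\!\!\int_0^1\varphi'(\Delta_r)\big(\beta^1_r(Q^1_r)-\beta^2_r(Q^2_r)\big)\,du\,dr\\
&+\frac12\int_0^t\!\!\int_0^1\varphi''(\Delta_r)\big(s^1_r(Q^1_r)-s^2_r(Q^2_r)\big)^2du\,dr .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Smoothing.} Consider first one diffusion $\xi$, with marginals $\mu_t$ and quantile functions $Q_t$. Let $K(x)=(1+e^{-x/\varepsilon})^{-1}$ and $k=K'$, so that $|k'|\le k/\varepsilon$. Let $\eta$ have density $k$ and be independent of $\xi$. The distribution function of $\xi_t+\eta$ is $F^\varepsilon_t(x)=EK(x-\xi_t)$. Denote its inverse by $q_t$, and put
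\[
p_t=k*\mu_t,\qquad m_t=k*(\beta_t\mu_t),\qquad n_t=k*(s_t^2\mu_t).
\]
It\^o's formula gives $\partial_tF^\varepsilon=-m+\frac12\partial_xn$. The right side and its $x$-derivative are bounded by an integrable function of $t$, and $p$ is continuous and positive. Hence $t\mapsto q_t(u)$ is absolutely continuous. Differentiating $F^\varepsilon_t(q_t(u))=u$, we get
\begin{equation}\label{q}
\partial_tq=\tilde\beta-\tfrac12\partial_uJ,\qquad\text{where}\quad
\tilde\beta=\frac mp(q),\quad\tilde a=\frac np(q),\quad J=n(q)=\frac{\tilde a}{\partial_uq}.
\end{equation}
The variable $F^\varepsilon_t(\xi_t+\eta)$ is uniform, so the operator
\[
\Pi f(u)=E\big[f(\xi_t)\mid F^\varepsilon_t(\xi_t+\eta)=u\big]
\]
is a contraction from $L^j(\mu_t)$ to $L^j(0,1)$ for $j=1,2$. We have $\tilde\beta_t=\Pi\beta_t$, $\tilde a_t=\Pi s_t^2$ and $|\partial_uJ|\le\tilde a/\varepsilon$. Thus $\tilde\beta$ and $\partial_uJ$ are integrable on $[0,T]\times(0,1)$. By dominated convergence, $J_t(0+)=J_t(1-)=0$ for a.e.\ $t$.

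\emph{The smoothed inequality.} Apply this to $\xi^1$ and $\xi^2$. By the arithmetic-geometric mean inequality,
\[
(\partial_uq^1-\partial_uq^2)(J^1-J^2)
=\tilde a^1+\tilde a^2-\tilde a^1\frac{\partial_uq^2}{\partial_uq^1}-\tilde a^2\frac{\partial_uq^1}{\partial_uq^2}
\le\big(\sqrt{\tilde a^1}-\sqrt{\tilde a^2}\big)^2 .
\]
Use (\ref{q}) and integrate by parts on compact intervals increasing to $(0,1)$. The boundary terms tend to zero because $\varphi'$ is bounded. For a.e.\ $t$ we obtain
\begin{equation}\label{sm}
\frac d{dt}\int_0^1\varphi(q^1-q^2)\,du\le\int_0^1\Big[\varphi'(q^1-q^2)(\tilde\beta^1-\tilde\beta^2)+\tfrac12\varphi''(q^1-q^2)\big(\sqrt{\tilde a^1}-\sqrt{\tilde a^2}\big)^2\Big]du .
\end{equation}

\emph{The limit $\varepsilon\to0$.} We have $\|q_t-Q_t\|_{L^1}\le E|\eta|\to0$. If $f$ is $1$-Lipschitz, then
\[
\|\Pi f-f(q_t)\|_{L^1}\le E|f(\xi_t)-f(\xi_t+\eta)|\le E|\eta| .
\]
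By density and contraction, $\Pi f\to f(Q_t)$ in $L^1(0,1)$ for every $f\in L^1(\mu_t)$. So, for a.e.\ $t$, $\tilde\beta^i_t\to\beta^i_t(Q^i_t)$ in $L^1$ and $\sqrt{\tilde a^i_t}\to|s^i_t(Q^i_t)|$ in $L^2$. The right side of (\ref{sm}) is dominated by $C\sum_iE[(|\beta^i_t|+|s^i_t|^2)(\xi^i_t)]$. We integrate in time, pass to the limit, and use $||x|-|y||\le|x-y|$.
\end{proof}

\begin{lemma}\label{energy}
Let $\xi$ be a diffusion with coefficients $(\beta,s)$, marginals $\mu_t$ and distribution functions $F_t$. For a.e.\ $t$ the measure $|s_t|\mu_t$ is absolutely continuous, so $s_t$ vanishes at every atom of $\mu_t$. Moreover, there is a Borel function $g\in L^2([0,T]\times\R)$ such that, for a.e.\ $t$,
\[
|s_t(x)|\sqrt{w(F_t(x))}\;\mu_t(dx)=g_t(x)\,dx .
\]
\end{lemma}

\begin{proof}
We keep the preceding notation. Integrating (\ref{q}) over $[0,T]\times(0,u)$ gives
\[
\frac12\int_0^TJ_t(u)\,dt=\int_0^u\Big(q_0-q_T+\int_0^T\tilde\beta_t\,dt\Big)dv
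\le\sqrt u\,\Big(\|\xi_T-\xi_0\|_{L^2}+\int_0^T\|\beta_t(\xi_t)\|_{L^2}\,dt\Big).
\]
Integration over $(u,1)$ gives the same bound with $\sqrt{1-u}$. The function $w(u)\sqrt{u\wedge(1-u)}$ is integrable. The substitution $u=F_t^\varepsilon(x)$ therefore yields
\[
\int_0^T\!\!\int_\R n_t\,p_t\,w(F^\varepsilon_t)\,dx\,dt=\int_0^T\!\!\int_0^1J_t\,w\,du\,dt\le C,
\]
with $C$ independent of $\varepsilon$. Put $f^\varepsilon_t=k*(|s_t|\mu_t)$. By the Cauchy--Schwarz inequality, $(f_t^\varepsilon)^2\le n_tp_t$. Let $\varepsilon\to0$ along a sequence. By Fatou's lemma,
\[
N(t)=\liminf\int_\R(f^\varepsilon_t)^2w(F^\varepsilon_t)\,dx
\]
is integrable on $[0,T]$. Since $w\ge4$ on $(0,1)$, weak compactness in $L^2$ shows that $|s_t|\mu_t$ has a density $f_t\in L^2(\R)$ for a.e.\ $t$. For these $t$, $f^\varepsilon_t\to f_t$ and $F^\varepsilon_t\to F_t$ a.e., so we may take the Borel version $f=\liminf f^\varepsilon$. Fatou's lemma gives $\int f_t^2w(F_t)\,dx\le N(t)$. Take $g_t=f_t\sqrt{w(F_t)}$.
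\end{proof}

\subsection{Classical results used below}

\emph{Osgood's lemma.} A bounded measurable function $y\ge0$ with $y(t)\le C\int_0^t\kappa(y(r))\,dr$ for all $t$ is zero.

\emph{The Yamada--Watanabe coupling} \cite[Chapter IV, proof of Theorem 1.1]{IW}. Consider two weak solutions, with the same initial law, of an SDE with progressively measurable path dependent coefficients. They can be realized on one filtered space with the same initial value and the same Brownian motion. Each pair formed by a solution and its Brownian motion keeps its law.

\emph{The superposition principle} \cite[Theorem 2.5]{Tr}. Let $(\mu_t)$ be a weakly continuous family of probability measures solving $\partial_t\mu=-\partial_x(\beta\mu)+\frac12\partial_x^2(a\mu)$, where $\beta$ and $a\ge0$ are Borel and $\int_0^T\!\int(|\beta_t|+a_t)\,d\mu_t\,dt<\infty$. Then the $\mu_t$ are the marginals of a solution of the associated martingale problem. Equivalently, for any Borel $s$ with $s^2=a$, they are the marginals of a weak solution of $d\xi_t=\beta_t(\xi_t)dt+s_t(\xi_t)dB_t$.

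\section{Existence and uniqueness of solutions}

\subsection{Stability of the marginals with respect to the initial law}

In this subsection the coefficients are only measurable in the rank.

\begin{theorem}\label{marg}
Assume \Hy1--\Hy3 and \Hy6. The marginals $\mu^1_t,\mu^2_t$ of any two solutions of (\ref{MV}) satisfy
\[
W_1(\mu^1_t,\mu^2_t)\le W_1(\mu^1_0,\mu^2_0)+2\int_0^t\kappa\big(W_1(\mu^1_r,\mu^2_r)\big)\,dr .
\]
In particular, the initial law determines all the marginals.
\end{theorem}

\begin{proof}
By \Hy1, the solutions are diffusions with coefficients $\beta^i_t=\bar b(t,\cdot,\mu^i_t)$ and $s^i_t=\bar\sigma(t,\cdot,\mu^i_t)$. We apply Lemma \ref{quant} to the Yamada--Watanabe functions $\varphi_n$ (see \cite[Chapter IV, proof of Theorem 3.2]{IW}). They are even, convex and $C^2$, with bounded second derivative, and
\[
0\le\varphi_n(z)\le|z|,\qquad\varphi_n(z)\to|z|,\qquad|\varphi_n'|\le1,\qquad\varphi_n''(z)\rho^2(|z|)\le2/n .
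\]
Fix a time $t$ at which Lemma \ref{energy} applies to both solutions. If $x$ is an atom of $\mu^i_t$, then $s^i_t(x)=0$. By \Hy6, $\sigma(t,x,\cdot)=0$ a.e.\ on $I_{\mu^i_t}(x)$, and $b(t,x,\cdot,\mu^i_t)$ is a.e.\ nonincreasing there.

It follows that $s^i_t(Q^i_t(u))=\sigma(t,Q^i_t(u),u)$ for a.e.\ $u$, whether or not $Q^i_t(u)$ is an atom. By \Hy3,
\[
\frac12\int_0^1\varphi_n''(\Delta_t)\big(s^1_t(Q^1_t)-s^2_t(Q^2_t)\big)^2du\le\frac1n .
\]

We turn to the drift. Let $x$ be an atom of $\mu^1_t$ and $I=I_{\mu^1_t}(x)$. On the interior of $I$, the function $\varphi_n'(\Delta_t)=\varphi_n'(x-Q^2_t)$ is nonincreasing. Chebyshev's inequality for two nonincreasing functions gives
\[
\int_I\varphi_n'(\Delta_t)\,\beta^1_t(x)\,du\le\int_I\varphi_n'(\Delta_t)\,b(t,x,u,\mu^1_t)\,du .
\]
At an atom $y$ of $\mu^2_t$, the same argument applies to the nonincreasing function $-\varphi_n'(Q^1_t-y)$. Summing over the atoms, we obtain
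\[
\int_0^1\varphi_n'(\Delta_t)\big(\beta^1_t(Q^1_t)-\beta^2_t(Q^2_t)\big)du
\le\int_0^1\varphi_n'(\Delta_t)\big(b(t,Q^1_t,u,\mu^1_t)-b(t,Q^2_t,u,\mu^2_t)\big)du .
\]
By \Hy2 and Jensen's inequality, the right side is at most $2\kappa(W_1(\mu^1_t,\mu^2_t))$. We let $n\to\infty$ in Lemma \ref{quant}. The last assertion follows from Osgood's lemma.
\end{proof}

\begin{remark}
The theorem is false without \Hy6. For $\sigma=0$ and $b=u$, both $X_t=t/2$ and $X_t=Ut$, with $U$ uniform on $(0,1)$, are solutions starting from $0$.
\end{remark}

\subsection{Pathwise uniqueness}

We now come to the main result.

\begin{theorem}\label{main}
Assume \Hy1--\Hy5. Two solutions of (\ref{MV}) on the same filtered space, with the same Brownian motion and the same initial value, are indistinguishable.
\end{theorem}

\begin{proof}
Let $X$ and $Y$ be the two solutions. By Lemma \ref{elem} and Theorem \ref{marg}, they have the same marginals $\mu_t$. Write $F_t,Q_t,I_t$ for the objects associated with $\mu_t$. Both processes solve
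\begin{equation}\label{fr}
d\xi_t=\beta_t(\xi_t)\,dt+s_t(\xi_t)\,dB_t,\qquad\beta_t=\bar b(t,\cdot,\mu_t),\quad s_t=\bar\sigma(t,\cdot,\mu_t).
\end{equation}

\emph{Step 1: the frozen coefficients.} Let $g$ be given by Lemma \ref{energy}, and let $\mathcal T$ be a Borel set of times, of full measure, on which the conclusions of that lemma hold. Let $u_t(x)$ be the midpoint of $I_t(x)$, and put
\[
D=\{(t,x):t\in\mathcal T,\ 0<u_t(x)<1\}.
\]
Fix $t\in\mathcal T$. The section $D_t$ contains every $Q_t(v)$, so $\mu_t(D_t)=1$. At an atom $x$ of $\mu_t$ we have $s_t(x)=0$, and Lemma \ref{elem} shows that $\sigma(t,x,\cdot)\equiv0$ on $(0,1)$. Hence
\begin{equation}\label{sv}
s_t(x)=\sigma(t,x,v)\qquad\text{for all }x\in D_t\text{ and }v\in I_t(x)\cap(0,1).
\end{equation}

Put $\gamma_t(x)=c(t,x,F_t(x),\mu_t)$ if $(t,x)\in D$ and $x$ is not an atom of $\mu_t$, and $\gamma_t(x)=0$ otherwise. Let $\beta^0=\beta-s\gamma$. For $(t,x)\in D$, the number $\beta^0_t(x)$ is the average of $b_0(t,x,\cdot,\mu_t)$ over $I_t(x)$. If $x<y$, then $I_t(x)$ lies to the left of $I_t(y)$. So \Hy5 gives
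\begin{equation}\label{os}
\beta^0_t(y)-\beta^0_t(x)\le\kappa(y-x)\qquad\text{for }x<y\text{ in }D_t .
\end{equation}

Let $Mg_t(x)=\sup_{r>0}\frac1{2r}\int_{x-r}^{x+r}g_t$ be the maximal function. With the convention $0\cdot\infty=0$, define
\[
G_t=1+s_t^2+\gamma_t^2+|s_t|\sqrt{w(F_t)}\,Mg_t\quad\text{on }D,\qquad G=\infty\quad\text{off }D .
\]
Since $M$ is bounded on $L^2(\R)$,
\begin{equation}\label{G}
\int_0^T\!\!\int G_t\,d\mu_t\,dt\le C+\|\lambda\|_{L^2}^2+\int_0^T\!\!\int_\R g_t\,Mg_t\,dx\,dt<\infty .
\end{equation}

\emph{Step 2: a pointwise inequality.} We claim that
\begin{equation}\label{pw}
|s_t(x)-s_t(y)|^2\le C\rho^2(|x-y|)\,\big(G_t(x)+G_t(y)\big)\qquad\text{for }x,y\in D_t .
\end{equation}
We omit $t$ and write $u_x$ for $u_t(x)$. Let $r=|x-y|>0$, and assume that $|s(x)|\ge|s(y)|$. If $|s(x)|\le4\rho(r)$, the claim is immediate. So let $|s(x)|>4\rho(r)$. Then $x$ is not an atom and $u_x=F(x)$.

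Put $\theta=\delta\wedge|\ell(u_x)-\ell(u_y)|$. By \Hy3 and (\ref{sv}), $|\sigma(x,u_y)-s(y)|\le\rho(r)$, and so $|\sigma(x,u_y)|\le2|s(x)|$. Lemma \ref{elem} gives
\[
|s(x)-s(y)|\le|\sigma(x,u_x)-\sigma(x,u_y)|+\rho(r)\le C|s(x)|\rho(\theta)+\rho(r).
\]
As $\rho^2$ is concave and nondecreasing, $\rho^2(\theta)\le(1+\theta/r)\rho^2(r)$. Therefore
\begin{equation}\label{pw1}
|s(x)-s(y)|^2\le C\rho^2(r)\Big(1+s(x)^2+s(x)^2\,\frac\theta r\Big).
\end{equation}

Let $V$ be the interval of those $v$ strictly between $u_x$ and $u_y$ for which $|\ell(v)-\ell(u_x)|<\theta$. Then $\int_Vw\,dv=\theta$, and $w\le e\,w(u_x)$ on $V$ because $\theta\le1$. For $v\in V$, the point $Q(v)$ lies in the closed interval with endpoints $x$ and $y$. By (\ref{sv}), \Hy3 and Lemma \ref{elem},
\[
|s(Q(v))|=|\sigma(Q(v),v)|\ge|\sigma(x,v)|-\rho(r)\ge\tfrac12|s(x)|-\tfrac14|s(x)|=\tfrac14|s(x)| .
\]
In particular $Q(v)$ is not an atom, and $F(Q(v))=v$. Consequently
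\begin{align*}
|s(x)|\,\theta=\int_V|s(x)|\,w(v)\,dv
&\le4\sqrt{e\,w(u_x)}\int_V|s(Q(v))|\sqrt{w(F(Q(v)))}\,dv\\
&\le4\sqrt{e\,w(u_x)}\int_{x-r}^{x+r}g(z)\,dz
\le8\sqrt{e\,w(F(x))}\;r\,Mg(x).
\end{align*}
Inserting this in (\ref{pw1}) proves (\ref{pw}).

\emph{Step 3: local times.} For a continuous path $\omega$, put $A_t(\omega)=\int_0^tG_r(\omega_r)\,dr$. Call a process $\xi$ \emph{admissible} if $A_T(\xi)<\infty$ a.s. In that case $(t,\xi_t)\in D$ for a.e.\ $t$, a.s. Admissibility depends only on the law of $\xi$, and it is preserved by an equivalent change of measure. By (\ref{G}), $X$ and $Y$ are admissible, and hence so are $X\wedge Y$ and $X\vee Y$.

Let $\xi^1,\xi^2$ be admissible continuous semimartingales with martingale parts $\int s_t(\xi^i_t)\,dW_t$, for the same Brownian motion $W$. Let $L^a$ be the local time of $Z=\xi^1-\xi^2$ at level $a$, taken right continuous in $a$. The occupation formula and (\ref{pw}) give
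\[
\int_0^\infty\frac{L^a_T}{\rho^2(a)}\,da=\int_0^T1_{\{Z_t>0\}}\frac{d\langle Z\rangle_t}{\rho^2(Z_t)}\le C\big(A_T(\xi^1)+A_T(\xi^2)\big)<\infty .
\]
Since $\int_{0^+}\rho^{-2}=\infty$, this forces $L^0_T=0$. Tanaka's formula becomes
\begin{equation}\label{tan}
dZ_t^+=1_{\{Z_t>0\}}\,dZ_t .
\end{equation}
Taking $Z=X-Y$, we see that $X\wedge Y=X-Z^+$ and $X\vee Y=Y+Z^+$ are admissible solutions of (\ref{fr}), both starting from $X_0$.

\emph{Step 4: conclusion.} It suffices to prove that $\xi^1=X\wedge Y$ and $\xi^2=X\vee Y$ have the same marginals. Fix $n$, and put
\[
\tau^i_n=T\wedge\inf\{t:A_t(\xi^i)\ge n\},\qquad\gamma^i_t=\gamma_t(\xi^i_t)1_{\{A_t(\xi^i)<n\}},\qquad B^i_t=B_t+\int_0^t\gamma^i_r\,dr .
\]
We have $\int_0^T|\gamma^i_t|^2dt\le n$. By Girsanov's theorem, $B^i$ is a Brownian motion under a probability $P^i$ which is equivalent to $P$, agrees with $P$ at time $0$, and satisfies
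\begin{equation}\label{dens}
\frac{dP}{dP^i}=\exp\Big(\int_0^T\gamma^i_t\,dB^i_t-\frac12\int_0^T|\gamma^i_t|^2dt\Big).
\end{equation}
Under $P^i$, the pair $(\xi^i,B^i)$ is an admissible weak solution of
\[
d\xi_t=\big(\beta_t-1_{\{A_t(\xi)<n\}}s_t\gamma_t\big)(\xi_t)\,dt+s_t(\xi_t)\,dW_t .
\]
Realize these two solutions by the Yamada--Watanabe coupling, keeping the notation. Let $Z=\xi^1-\xi^2$ and $\tau=\tau^1_n\wedge\tau^2_n$. Before $\tau$ both drifts are given by $\beta^0$. So (\ref{tan}) and (\ref{os}) yield
\[
Z^+_{t\wedge\tau}\le\int_0^t\kappa(Z^+_{r\wedge\tau})\,dr+N_t,
\]
where $N$ is a continuous martingale with $N_0=0$ and $\langle N\rangle_T\le4n$. Since $\kappa$ has linear growth, Gronwall's lemma shows that $\sup_tZ^+_{t\wedge\tau}$ is integrable. Taking expectations, we get $Z^+_{t\wedge\tau}=0$ from Jensen's inequality and Osgood's lemma. The same holds for $-Z$.

Thus the coupled processes agree up to $\tau$. The functions $t\mapsto A_t(\xi^i)$ are continuous, so $\tau^1_n=\tau^2_n$ and $\gamma^1=\gamma^2$. The two expressions (\ref{dens}) then coincide on the coupling space.

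On the original space, this means that the law of $(\xi^i_{t\wedge\tau^i_n},\,dP/dP^i)$ under $P^i$ does not depend on $i$. Hence neither does the law of $\xi^i_{t\wedge\tau^i_n}$ under $P$. By admissibility, $\tau^i_n=T$ for all large $n$, a.s. So $X_t\wedge Y_t$ and $X_t\vee Y_t$ have the same law, and $X_t=Y_t$ a.s. Continuity of the paths completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.3]{BMM}. Without rank dependence, \Hy4 is trivial and \Hy5 follows from \Hy2 with $c=0$. A Lipschitz dependence on the law is covered because $\kappa(r)+Cr$ is again an Osgood function. In \cite{BMM} the squared modulus of $\sigma$ is assumed convex and $\sigma$ is bounded, which gives \Hy3 with $\rho(r)=C\sqrt r$.
\end{remark}

\begin{remark}
Here are two classes of examples, both with $\rho(r)=C\sqrt r$.

(a) Let $\sigma=\sigma_0(t,x)u^p(1-u)^q$ with $p,q\ge0$, where $\sigma_0(\cdot,0)$ is bounded and $\sigma_0$ is $\frac12$-H\"older in $x$, uniformly in $t$. There is no restriction on the zeros of $\sigma_0$. Condition \Hy4 holds because $\log u$ and $\log(1-u)$ are Lipschitz functions of $\ell(u)$. One may take $b=b_1(t,x,\mu)+b_2(u)$, where $b_1$ satisfies \Hy1 and \Hy2, and $b_2$ is bounded and nonincreasing.

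(b) Let $\sigma$ be bounded, bounded below by a positive constant, and $\frac12$-H\"older in $(x,u)$, uniformly in $t$. Then every bounded drift satisfying \Hy2 is allowed, with $b_0=0$. It needs no regularity or monotonicity in the rank.

If $\sigma>0$ for $0<u\le1$, then Lemma \ref{energy} excludes atoms at almost every time, with or without the averaging. Equation (\ref{MV}) is then the equation of the introduction, read literally. This applies to $dX_t=F_t(X_t)^p\,dB_t$, for which $F$ solves a porous medium equation.
\end{remark}

\subsection{Existence of a strong solution}

\begin{theorem}\label{exist}
Assume \Hy1--\Hy3 and \Hy6. Suppose that $b(t,\cdot,u,\cdot)$ is continuous on $\R\times(\PP,W_1)$ for each $(t,u)$. Then (\ref{MV}) has a weak solution for every initial law $\mu_0\in\PP$. If \Hy4 and \Hy5 hold as well, the solution is strong, pathwise unique and unique in law.
\end{theorem}

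\begin{proof}
We use an Euler scheme with a rearrangement after each step, in the spirit of Brenier \cite{Br}. Let $U$ be uniform on $(0,1)$ and independent of $B$. Put $t_k=kT/n$ and $\mu^n_0=\mu_0$, and write $Q^n_t$ for the quantile function of $\mu^n_t$. For $t_k<t\le t_{k+1}$, let $\mu^n_t$ be the law of
\[
Y^n_t=Q^n_{t_k}(U)+\int_{t_k}^tb\big(r,Q^n_{t_k}(U),U,\mu^n_{t_k}\big)\,dr+\int_{t_k}^t\sigma\big(r,Q^n_{t_k}(U),U\big)\,dB_r .
\]
By \Hy1 and the discrete Gronwall lemma, the second moments of the $\mu^n_t$ are bounded, and $E|Y^n_t-Q^n_{t_k}(U)|^2\le C/n$. Also $\sigma^2\le C(1+|x|)$, by \Hy3 and the concavity of $\rho^2$.

Let $f\in C_c^\infty(\R)$, and let $[r]$ be the last grid point before $r$. By It\^o's formula, the functions $t\mapsto\int f\,d\mu^n_t$ are uniformly Lipschitz, and
\[
\int f\,d(\mu^n_t-\mu_0)=\int_0^t\!\!\int_0^1\Big[f'(Q^n_{[r]})\,b(r,Q^n_{[r]},u,\mu^n_{[r]})+\tfrac12f''(Q^n_{[r]})\,\sigma^2(r,Q^n_{[r]},u)\Big]du\,dr+O(n^{-1/2}).
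\]
The $\mu^n_t$ lie in a fixed $W_1$-compact set. By the Arzel\`a--Ascoli theorem, a subsequence converges in $W_1$, uniformly in $t$, to a continuous family $(\mu_t)$ with bounded second moments. Then $Q^n_{[r]}\to Q_{\mu_r}$ in $L^1(0,1)$. The integrands above are bounded, and they are continuous in the state and the law. In the limit,
\[
\int f\,d(\mu_t-\mu_0)=\int_0^t\!\!\int\Big[f'(x)\,\bar b(r,x,\mu_r)+\tfrac12f''(x)\,\overline{\sigma^2}(r,x,\mu_r)\Big]\mu_r(dx)\,dr .
\]
By the superposition principle and Lemma \ref{energy}, $\overline{\sigma^2}(r,\cdot,\mu_r)$ vanishes at the atoms of $\mu_r$ for a.e.\ $r$. For these $r$ it equals $\bar\sigma(r,\cdot,\mu_r)^2$ everywhere. The superposition principle with $s=\bar\sigma$ now gives a weak solution of (\ref{MV}).

Finally, assume \Hy4 and \Hy5. Two weak solutions with initial law $\mu_0$ solve the same equation (\ref{fr}), by Theorem \ref{marg}. The Yamada--Watanabe coupling preserves their marginals. So the coupled processes solve (\ref{MV}), and they coincide by Theorem \ref{main}. As in \cite[Chapter IV, Theorem 1.1]{IW}, this gives uniqueness in law and shows that the solution is an adapted function of $(X_0,B)$.
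\end{proof}

\section{On the assumptions in the rank variable}

The next theorem shows that the maximum in \Hy4 cannot be replaced by a constant, that the exponent $2$ in \Hy5 cannot be lowered, and that the H\"older exponent $1/2$ allowed by \Hy4 cannot be lowered. The first example has a sticky point. The absence of a strong solution is classical for sticky Brownian motion; see \cite{KSS} and the references there. The third example is a transcription of a result of Barlow \cite{Ba}.

\begin{theorem}\label{sharp}
In each case below there are bounded coefficients with the stated properties, satisfying \Hy1--\Hy3 and \Hy6, for which pathwise uniqueness fails for some initial law and some $T$.
\begin{enumerate}
\item[(i)] $b$ and $\sigma$ are $C^\infty$ functions of the rank alone, and \Hy5 holds. For the initial law in question, the solution is unique in law and there is no strong solution.
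\item[(ii)] \Hy4 holds, and \Hy5 holds with $\lambda\in L^p$ in place of $L^2$, for a prescribed $p\in[1,2)$.
\item[(iii)] \Hy5 holds, and $\sigma$ is a function of the rank alone, bounded below by a positive constant and $\alpha$-H\"older, for a prescribed $\alpha\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a smooth $\sigma$ that is zero on $[0,\frac12]$ and positive on $(\frac12,1]$. Take a smooth nonincreasing $b$ with $b=1$ on $[0,\frac34]$ and $\int_0^1b=0$. The function $\Gamma(u)=\int_0^ub$ is positive on $(0,1)$ and comparable to $1-u$ near $1$. Let $\pi$ be the law with quantile function
\[
Q(u)=\int_0^u\frac{\sigma^2(v)}{2\Gamma(v)}\,dv .
\]
It belongs to $\PP$ and has support $[0,\infty)$. Its only atom is $0$, with mass $1/2$.

The coefficients frozen at $\pi$ are $\beta=b\circ F_\pi$ and $s=\sigma\circ F_\pi$. The function $\beta$ is bounded and Lipschitz, with constant $L$ say. It satisfies $\beta\le1$, with equality on $(-\infty,0]$. The function $s$ is bounded and continuous, and vanishes on $(-\infty,0]$. On $(0,\infty)$ it is positive and locally Lipschitz, and
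\[
\chi(x):=\int_0^x\frac{2\,dy}{s^2(y)}=\int_{1/2}^{F_\pi(x)}\frac{du}{\Gamma(u)}<\infty .
\]
For $f\in C_c^2(\R)$ we have $\int(\beta f'+\frac12s^2f'')\,d\pi=\int_0^1(\Gamma f'(Q))'\,du=0$. By the superposition principle, the equation
\begin{equation}\label{st}
dX_t=\beta(X_t)\,dt+s(X_t)\,dB_t
\end{equation}
has a solution all of whose marginals equal $\pi$.

\emph{Uniqueness in law.} A solution of (\ref{st}) with $X_0\ge0$ stays nonnegative. Let $S(0)=0$ and $S'(x)=\exp(-2\int_0^x\beta/s^2)$ for $x\ge0$. As $S'$ is locally absolutely continuous, the It\^o--Tanaka formula gives
\[
S(X_t)=S(X_0)+N_t+\int_0^t1_{\{X_r=0\}}dr,\qquad N_t=\int_0^t(S's)(X_r)\,dB_r .
\]
Write $N$ as a time changed Brownian motion and apply Skorokhod's lemma. This gives $S(X_t)=R_{\langle N\rangle_t}$, where $R$ is a reflected Brownian motion starting from $S(X_0)$. If $\Lambda$ is its reflection term, then splitting $[0,t]$ according to whether $X_r=0$ gives
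\[
t=\Lambda_{\langle N\rangle_t}+\int_0^{\langle N\rangle_t}1_{\{R_v>0\}}\,(S's)^{-2}\big(S^{-1}(R_v)\big)\,dv .
\]
The right side is strictly increasing in $\langle N\rangle_t$. So $(R,\Lambda)$ determines $X$, and (\ref{st}) has uniqueness in law. Together with Theorem \ref{marg}, this shows that (\ref{MV}) and (\ref{st}) have the same solutions with initial law $\pi$.

\emph{Two solutions from $0$.} Let $t_j=j/n$, and let $X^n,Y^n$ start from $0$. Between the times $t_j$, both follow $dX=(\beta(X)-1)dt+s(X)dB$, with absorption at $0$. At time $t_j$, $j\ge1$, the process $X^n$ jumps by $2/n$ if $j$ is odd, and $Y^n$ does so if $j$ is even. For $r\le t$ and $n\ge1/t$ we have $EX^n_r\le2t$ and $EY^n_r\le2t$.

Apply the It\^o--Tanaka formula to $V(x)=\int_0^x\chi(y\wedge\varepsilon)\,dy$. The jumps increase $V(X^n)$, and $0\le V'\le\chi(\varepsilon)$. Hence $\int_0^tP(0<X^n_r<\varepsilon)\,dr\le C\chi(\varepsilon)t$. Markov's inequality gives
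\[
\int_0^tP(X^n_r>0)\,dr\le C\chi(\varepsilon)t+\frac{2t^2}\varepsilon\le\frac t{16},
\]
if we fix first $\varepsilon$ and then $t$ small enough. The same holds for $Y^n$. We also require $8Lt\le1$.

Let $Z^n=X^n-Y^n$. Between jumps, Tanaka's formula shows that $E|Z^n|$ decreases at rate at most $LE|Z^n|\le4Lt$. At time $t_j$, $|Z^n|$ increases by $2/n$ if both processes are at $0$ just before. Otherwise it decreases by at most $2/n$. Because of the absorption,
\[
\frac1nP(X^n_{t_j-}>0)\le\int_{t_{j-1}}^{t_j}P(X^n_r>0)\,dr,
\]
and likewise for $Y^n$. Summing over $j\le nt$, we obtain
\[
E|Z^n_t|\ge\frac{2\lfloor nt\rfloor}n-4\Big(\frac t{16}+\frac t{16}\Big)-4Lt^2\ge t-\frac2n .
\]
The accumulated jumps of each process converge uniformly to the identity function, and $\beta,s$ are bounded and continuous. So $(X^n,Y^n,B)$ is tight, and any limit $(X,Y,B)$ is a pair of solutions of (\ref{st}) from $0$ with a common Brownian motion. The second moments are bounded, so $E|X_t-Y_t|\ge t$.

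Use this pair on $\{X_0=0\}$, and one solution twice on $\{X_0>0\}$. We obtain two different solutions of (\ref{MV}) with initial law $\pi$. Finally, a strong solution, conditioned on $X_0=0$, would be a strong solution of (\ref{st}) from $0$. This is impossible, because for a classical SDE uniqueness in law and strong existence imply pathwise uniqueness \cite{Ch}.

\medskip
(ii) Choose $\theta\in(1/2,1/p)$, and put $\sigma=t^\theta$ and $b=\sgn(u-\frac12)1_{\{t>0\}}$. We may take $b_0=0$ and $\lambda=t^{-\theta}$. By the law of the iterated logarithm, $N_t=\int_0^tr^\theta dB_r$ is $o(t)$ a.s.\ as $t\to0$. Hence $\pm t+N_t$ both solve
\[
dX_t=\sgn(X_t)\,dt+t^\theta\,dB_t
\]
on a random initial interval. On each $[1/k,T]$, this equation has a pathwise unique strong solution, since the drift is bounded and the noise is additive and nondegenerate \cite{Zv}. Continue $\pm t+N_t$ from time $1/k$ by that solution. Almost surely, the result does not depend on $k$ for large $k$. This defines strong solutions $X^+\ne X^-$ from $0$, with $X^-(B)=-X^+(-B)$.

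Let $\zeta$ be a fair random sign, known at time $0$ and independent of $B$. The solutions $X^\zeta$ and $X^{-\zeta}$ have the same symmetric marginals $\mu_t$. By Lemma \ref{energy}, these have no atoms for a.e.\ $t$. For such $t$ we have $\sgn(F_{\mu_t}(x)-\frac12)=\sgn x$ for $\mu_t$-a.e.\ $x$. So both processes solve (\ref{MV}).

\medskip
(iii) By \cite{Ba}, there is an $\alpha$-H\"older function $s$, lying between two positive constants, such that $dX=s(X)dB$ has two different solutions with the same Brownian motion and the same starting point $x_0$. Choose $R$ and $T$ so large that, with positive probability, they separate before time $T/2$ and before either leaves $(-R,R)$. Replace $s$ by $s(\pm R)$ on the two sides of $[-R,R]$, and put $\beta(x)=-\sgn(x)1_{\{|x|>R\}}$.

With these coefficients, (\ref{st}) is uniformly elliptic and has uniqueness in law. It has an invariant law $\pi\in\PP$, with positive continuous density proportional to $s^{-2}\exp(2\int_0^x\beta/s^2)$. Then $\sigma=s\circ Q_\pi$ is $\alpha$-H\"older and $b=\beta\circ Q_\pi$ is nonincreasing. Every solution of (\ref{st}) with initial law $\pi$ has marginals $\pi$, and therefore solves (\ref{MV}).

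Such a solution hits $x_0$ before time $T/2$ with positive probability. From that time, follow Barlow's two solutions until one of them leaves $(-R,R)$. Then continue both by weak solutions that are conditionally independent given their current positions and a common Brownian motion. This gives two different solutions of (\ref{MV}).
\end{proof}

\end{document}
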